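\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\tH}{\widetilde{H}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\bY}{\overline{\widetilde{Y}}_n}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\tS}{\widetilde{\Sigma}_{SSL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of asymptotic normality for binary regression\\ with unmatched data augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the likelihood estimator that Balabdaoui and Chen proposed for binary regression when matched pairs are supplemented by unpaired covariates and responses. We give a short, self-contained proof of their main theorem, the asymptotic normality of this estimator. The unmatched part of the log-likelihood is not concave in general, but it never exceeds its value at the true parameter by more than one Pearson statistic. The concave matched part therefore confines every maximizer to a neighborhood of the parametric order, and the limit law can be read off the score equation. The proof needs no empirical process theory, no preliminary consistency theorem and no second derivative of either link. It works under weaker assumptions than the original ones. We also recover almost sure existence and the formulas for the statistical gain, and we obtain strong consistency.
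\end{abstract}

\section{Introduction}

In binary regression, a response $Y\in\{0,1\}$ depends on a covariate $X\in\R^p$ through $\PP(Y=1\mid X)=H(\beta_0^\top X)$. The link $H$ is known, and $\beta_0$ is to be estimated from $m$ matched pairs. Suppose that a second population follows such a model with the same $\beta_0$, possibly with another link and another covariate distribution, and that it supplies $n$ covariates and $n$ responses as two separate samples. These unmatched data say something about $\beta_0$, because the average success probability of the covariates should be close to the observed frequency of successes.

The use of aggregate information to sharpen a regression fit has a long history; see \citet{IL1994} and \citet{CCMC2016}. For unmatched samples, \citet{BC2026a} introduced the semi-supervised learning empirical maximum likelihood estimator (SSLEMLE) in the linear model, and \citet{BC2026b} carried it over to binary responses. The main result of the latter paper, its Theorem 2, states that the SSLEMLE is asymptotically normal with an explicit sandwich covariance. Their formulas for the gain over the matched MLE follow from it.

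The original proof is the only one we know of. It has three stages. A bounded set containing the estimator is found by convex hull geometry and a bracketing argument. Consistency is then derived from VC-subgraph theory, a maximal inequality and an argmax theorem. Finally, the limits of the score and the Hessian at $\beta_0$ are computed. The last stage leaves two points open. It uses second derivatives of the links, which need not exist at the relevant points (Remark \ref{rem:laplace}). It also treats the Hessian only at $\beta_0$, while a Taylor expansion of the score requires control near $\beta_0$.

For concave criteria, a shorter route has long been available. It is set out by \citet{HP1993}, who build on \citet{Haberman1989}, \citet{Pollard1991} and \citet{Niemiro1992}, among others; see \citet{CSH2023} for a recent use in binary regression. Those theorems do not apply to the SSLEMLE, because the unmatched log-likelihood is not concave in general. For example, if $p=1$ and the unmatched covariates take both signs, it is bounded on $\R$, and so is concave only if it is constant.

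\paragraph{Our contributions.} We show that one elementary inequality, (\ref{eq:pearson}) below, removes this obstacle. Over all of $\R^p$, the unnormalized unmatched log-likelihood can rise above its value at $\beta_0$ by at most a Pearson statistic, which is $O_\PP(1)$. The matched log-likelihood falls by about a multiple of $K^2$ at distance $K/\sqrt m$ from $\beta_0$, and by concavity it falls further beyond. Existence, consistency and the rate thus come in one step, which replaces the first two stages of the original proof. In the third stage we linearize the \emph{mean} of the matched score, which takes only one derivative of the link, so no Hessian is needed. From probability we use only the law of large numbers, the central limit theorem, dominated convergence, Markov's inequality and Slutsky's lemma.

Several ingredients are borrowed, although all are proved here. The passage from a sphere to its exterior, and the use of a mean and a variance at each fixed local parameter, follow \citet{HP1993}. Bounding a non-convex criterion by a convex one is familiar from bridge estimation \citep{KF2000,HHM2008}. \citet{BC2026b} also discard the unmatched term in their existence proof, bounding it by zero. That bound loses a quantity of order $n$, while (\ref{eq:pearson}) loses a quantity of order one, and this difference is what yields the rate. The origins of Lemmas \ref{lem:link} and \ref{lem:monotone} are given where they are stated.

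\paragraph{Organization of the paper.} Section \ref{sec:prelim} fixes the setting and treats existence and consistency. Section \ref{sec:weak} proves the main result, Theorem \ref{thm:normal}, and deduces the gain. Section \ref{sec:concl} discusses the case $m/n\to0$. Three short proofs are placed in the appendices. The proof of the main result consists of Lemmas \ref{lem:link}--\ref{lem:unmatched} and the two steps following Theorem \ref{thm:normal}; it does not use Theorem \ref{thm:consistent}.

\section{Preliminaries and assumptions}\label{sec:prelim}

Throughout, $H$ and $\tH$ are continuous, strictly increasing maps of $\R$ onto $(0,1)$. We observe three mutually independent i.i.d.\ samples: $(X_k,Y_k)_{k\le m}$, $(\tX_i)_{i\le n}$ and $(\tY_i)_{i\le n}$. The covariates lie in $\R^p$, the responses lie in $\{0,1\}$, and
\[
\PP(Y=1\mid X)=H(\beta_0^\top X),\qquad \PP(\tY=1)=q:=\E\,\tH(\beta_0^\top\tX)\in(0,1).
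\]
Write $\bY=n^{-1}\sum_i\tY_i$ and $Q_n(\beta)=n^{-1}\sum_i\tH(\beta^\top\tX_i)$. The matched, unmatched and pooled log-likelihoods are
\begin{align*}
\ell_m(\beta)&=\frac1m\sum_{k=1}^m\Big\{Y_k\log H(\beta^\top X_k)+(1-Y_k)\log\big(1-H(\beta^\top X_k)\big)\Big\},\\
\tl_n(\beta)&=\bY\log Q_n(\beta)+(1-\bY)\log\big(1-Q_n(\beta)\big),\\
\ell_{n,m}(\beta)&=\frac{m\,\ell_m(\beta)+n\,\tl_n(\beta)}{m+n}.
\end{align*}
The SSLEMLE $\hb_{n,m}$ is any measurable choice of a maximizer of $\ell_{n,m}$ over $\R^p$, set to $0$ if there is none. The matched MLE $\hb_m$ is defined in the same way from $\ell_m$. A dot denotes the gradient in $\beta$, and $\mathcal B(\beta_0,r)$ is the open Euclidean ball. Limits are taken along a sequence of sample sizes with $m,n\to\infty$. Our assumptions are as follows.

\begin{itemize}
\item (B0): $m/n\to\lambda\in(0,\infty)$.
\item (B1): $\log H$ and $\log(1-H)$ are concave.
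\item (B2): $\log H(-R\norm X)$ and $\log(1-H(R\norm X))$ are square integrable for every $R>0$.
\item (B3): $\PP(u^\top X\ne0)>0$ for every $u\neq0$.
\item (B4): (B1) and (B2) also hold for $\tH$ and $\tX$.
\end{itemize}

These follow from Assumptions (A0)--(A5) of \citet{BC2026b}. Their (A0) is (B0) with $\lambda<1$, and their (A1) is our standing condition on the links. Their (A1') and (A3) are (B1) and (B2). Their (A4) requires $X$ to have a Lebesgue density, which implies (B3), and their (A5) contains (B4). We do not use their (A2). Since no density is required here, an intercept and discrete covariates are allowed.

The first assertion of the next lemma, with its proof, comes from \citet[Theorem 1]{DKW2017}. The envelope is the one in the proof of Lemma 8 of \citet{BC2026b}, taken uniformly over a ball.

\begin{lemma}\label{lem:link}
Under (B1) and (B2), $H$ has a continuous and positive derivative. Put $w=H'/\{H(1-H)\}$. For each $R>0$ there is a function $F$ with $\E F(X)^2<\infty$ such that
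\[
H'(\beta^\top x)\norm x\le w(\beta^\top x)\norm x\le F(x)\qquad\text{for all $x\in\R^p$ and $\norm\beta\le R$.}
\]
\end{lemma}

\begin{proof}
Concavity of $\log H$ shows that $H$ has finite one-sided derivatives with $H'_-\ge H'_+$. Concavity of $\log(1-H)$ gives the reverse inequality. Hence $\log H$ is differentiable, concave and strictly increasing, so its derivative is continuous and positive, and the same holds for $H'$. As both logarithms are negative, their tangent lines at $t$ give
\[
s\,\frac{H'(t)}{H(t)}\le-\log H(t-s),\qquad s\,\frac{H'(t)}{1-H(t)}\le-\log\big(1-H(t+s)\big).
\]
The left sides add up to $s\,w(t)$. With $t=\beta^\top x$ and $s=\norm x$, we may therefore take
\[
F(x)=-\log H\big(-(R+1)\norm x\big)-\log\big(1-H((R+1)\norm x)\big).\qedhere
\]
\end{proof}

Consequently $\dot\ell_m(\beta)=m^{-1}\sum_k s_\beta(X_k,Y_k)$, where the score
\[
s_\beta(x,y)=\{y-H(\beta^\top x)\}\,w(\beta^\top x)\,x
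\]
is continuous in $\beta$ and satisfies $\norm{s_\beta(x,y)}\le F(x)$ for $\norm\beta\le R$. Conditioning on $X$ gives
\begin{equation}\label{eq:mean}
\mu(\beta):=\E\, s_\beta(X,Y)=-\E\Big[\big\{H(\beta^\top X)-H(\beta_0^\top X)\big\}\,w(\beta^\top X)\,X\Big].
\end{equation}

\subsection{Existence of the SSLEMLE}

The following deterministic lemma is the key step. It is the only place where we consider $\tl_n$ far from $\beta_0$. Define
\[
V_n=\sqrt n\,\big\{\bY-Q_n(\beta_0)\big\},\qquad D_n=\frac{V_n^2}{Q_n(\beta_0)\{1-Q_n(\beta_0)\}}.
\]

\begin{lemma}\label{lem:local}
Assume (B1), and let $r>0$ be such that
\begin{equation}\label{eq:sphere}
m\big\{\ell_m(\beta_0+u)-\ell_m(\beta_0)\big\}<-D_n\qquad\text{whenever }\norm u=r.
\end{equation}
Then $\ell_{n,m}$ and $\ell_m$ attain their maxima over $\R^p$, and all their maximizers lie in $\mathcal B(\beta_0,r)$.
\end{lemma}

\begin{proof}
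Put $y=\bY$ and $z=Q_n(\beta_0)$, and let $0\log0=0$. A Bernoulli likelihood is largest at the sample frequency, and $\log t\le t-1$. Hence, for every $\beta\in\R^p$,
\begin{equation}\label{eq:pearson}
n\big\{\tl_n(\beta)-\tl_n(\beta_0)\big\}\le n\Big\{y\log\frac yz+(1-y)\log\frac{1-y}{1-z}\Big\}\le \frac{n(y-z)^2}{z(1-z)}=D_n.
\end{equation}
The left side of (\ref{eq:sphere}) is concave in $u$ and vanishes at $0$, so (\ref{eq:sphere}) extends to all $\norm u\ge r$. Adding (\ref{eq:pearson}), we see that $\ell_{n,m}$, like $\ell_m$, is strictly smaller outside $\mathcal B(\beta_0,r)$ than at $\beta_0$. Both functions are continuous, and the claim follows.
\end{proof}

\subsection{Consistency of the SSLEMLE}

Call a map $T:\R^p\to\R^p$ \emph{decreasing} if $\{T(h)-T(g)\}^\top(h-g)\le0$ for all $g,h$. The gradient of a concave function, such as $\dot\ell_m$, is decreasing. For such maps, pointwise convergence to a continuous limit is automatically locally uniform. This principle is classical; for related statements see \citet[Theorem 25.7]{Rockafellar1970}, \citet{Brown1985} and \citet{Ritov1987}.

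\begin{lemma}\label{lem:monotone}
Let $T_m$ be random, continuous, decreasing maps, and let $T$ be a non-random continuous map. If $T_m(h)\to T(h)$ in probability for each $h$, then $\sup_{\norm h\le K}\norm{T_m(h)-T(h)}\to0$ in probability for each $K>0$. The same holds with almost sure convergence in both places.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Given $\norm h\le K$, put $v=T_m(h)-T(h)$. Choose $g\in\delta\mathbb Z^p$ so that $\delta\le|h_j-g_j|\le2\delta$ and $v_j(h_j-g_j)\ge0$ for each coordinate $j$. Then
\[
\delta\norm v_1\le v^\top(h-g)\le\{T_m(g)-T(h)\}^\top(h-g)\le2\delta\big\{\norm{T_m(g)-T(g)}_1+\norm{T(g)-T(h)}_1\big\}.
\]
Divide by $\delta$. The point $g$ lies in the finite set $\delta\mathbb Z^p\cap[-K-2,K+2]^p$, and the maximum of $\norm{T_m(g)-T(g)}_1$ over this set tends to $0$. The last norm is uniformly small for small $\delta$, since $T$ is uniformly continuous on the cube.
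\end{proof}

\begin{theorem}\label{thm:consistent}
Assume (B0)--(B3) and let $r>0$. Almost surely, for all large enough sample sizes, $\ell_{n,m}$ has a maximizer and all its maximizers lie in $\mathcal B(\beta_0,r)$. In particular, $\hb_{n,m}\to\beta_0$ almost surely.
\end{theorem}

The proof checks (\ref{eq:sphere}) with the strong law of large numbers; see Appendix \ref{app:consistency}. The result contains Theorem 1 of \citet{BC2026b}, with any radius $R^\ast>\norm{\beta_0}$, and strengthens the consistency assertion of their Proposition 1.

\section{Weak convergence of the SSLEMLE and the statistical gain}\label{sec:weak}

In the notation of \citet{BC2026b}, let
\[
a=\E\big[\tH'(\beta_0^\top\tX)\tX\big],\qquad b=q(1-q),\qquad c=\E\big[\tH(\beta_0^\top\tX)\{1-\tH(\beta_0^\top\tX)\}\big],
\]
so that $\operatorname{Var}\tY=b$ and $\operatorname{Var}\tH(\beta_0^\top\tX)=b-c$. Their three matrices are
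\[
\Gamma_1=\frac{aa^\top}{b},\qquad\Gamma_2=\frac{b-c}{b^2}\,aa^\top,\qquad\Sigma_2=\E\big[H'(\beta_0^\top X)\,w(\beta_0^\top X)\,XX^\top\big].
\]
They are finite by Lemma \ref{lem:link}, applied to both links. The matrix $\Sigma_2$ is the covariance of the centered vector $s_{\beta_0}(X,Y)$. It is positive definite by (B3), because $H'w>0$.

\subsection{Asymptotic normality}

We need one local approximation for each part of the likelihood. Both follow from dominated convergence and are proved in Appendix \ref{app:convergence}. Put
\[
S_m(h)=\sqrt m\,\dot\ell_m(\beta_0+h/\sqrt m),\qquad Z_m=S_m(0).
\]

\begin{lemma}\label{lem:matched}
Under (B1) and (B2), for every $K>0$,
\[
\rho_m(K):=\sup_{\norm h\le K}\norm{S_m(h)-Z_m+\Sigma_2h}=o_\PP(1).
\]
\end{lemma}

\begin{lemma}\label{lem:unmatched}
Under (B4), for every $K>0$,
\[
\sup_{\norm h\le K}\norm{\dot Q_n(\beta_0+h/\sqrt m)-a}=o_\PP(1).
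\]
\end{lemma}

\begin{theorem}\label{thm:normal}
Assume (B0)--(B4). Then $\ell_{n,m}$ has a maximizer with probability tending to one, and
\[
\sqrt{m+n}\,(\hb_{n,m}-\beta_0)\to_d\mathcal N(0,\Sigma_{SSL}),
\]
where
\[
\Sigma_{SSL}=\left(\frac{\Gamma_1+\lambda\Sigma_2}{1+\lambda}\right)^{-1}\left(\frac{\Gamma_1+\Gamma_2+\lambda\Sigma_2}{1+\lambda}\right)\left(\frac{\Gamma_1+\lambda\Sigma_2}{1+\lambda}\right)^{-1}.
\]
Moreover, $\sqrt m\,(\hb_m-\beta_0)\to_d\mathcal N(0,\Sigma_2^{-1})$.
\end{theorem}

\begin{proof}
Write $\hb=\hb_{n,m}$ and $\hh=\sqrt m\,(\hb-\beta_0)$. The three samples are independent, so the central limit theorem gives
\begin{equation}\label{eq:clt}
(Z_m,V_n)\to_d\mathcal N(0,\Sigma_2)\otimes\mathcal N(0,2b-c).
\end{equation}
Since $Q_n(\beta_0)\to q\in(0,1)$ in probability, it follows that $D_n=O_\PP(1)$.

\medskip\noindent\emph{Step 1: existence and rate.} Let $\sigma>0$ be the smallest eigenvalue of $\Sigma_2$. For $\norm h=K$,
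\[
m\big\{\ell_m(\beta_0+h/\sqrt m)-\ell_m(\beta_0)\big\}=\int_0^1h^\top S_m(th)\,dt\le K\norm{Z_m}+K\rho_m(K)-\frac{\sigma K^2}{2}.
\]
Given $\epsilon>0$, choose $C$ with $\limsup\PP(\norm{Z_m}+D_n>C)\le\epsilon$, and then $K$ with $\sigma K^2/2>K(C+1)+C$. By Lemma \ref{lem:matched}, the right side is below $-D_n$ with probability at least $1-\epsilon-o(1)$. On that event Lemma \ref{lem:local} applies with $r=K/\sqrt m$. Hence a maximizer exists with probability tending to one, and $\hh=O_\PP(1)$.

\medskip\noindent\emph{Step 2: the score equation.} At a maximizer, $m\,\ell_m+n\,\tl_n$ has zero gradient. After division by $\sqrt m$, this reads
\begin{equation}\label{eq:score}
S_m(\hh)+\frac nm\cdot\frac{\sqrt m\,\{\bY-Q_n(\hb)\}}{Q_n(\hb)\{1-Q_n(\hb)\}}\;\dot Q_n(\hb)=0.
\end{equation}
As $\hh=O_\PP(1)$, Lemma \ref{lem:matched} gives $S_m(\hh)=Z_m-\Sigma_2\hh+o_\PP(1)$. Lemma \ref{lem:unmatched} gives $\dot Q_n(\hb)=a+o_\PP(1)$ and, by the mean value theorem,
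\begin{equation}\label{eq:residual}
\sqrt m\,\{\bY-Q_n(\hb)\}=\sqrt{m/n}\;V_n-a^\top\hh+o_\PP(1).
\end{equation}
In particular $Q_n(\hb)\to q$, so the denominator in (\ref{eq:score}) tends to $b$, in probability. Substituting into (\ref{eq:score}), we obtain
\[
\Big(\Sigma_2+\frac{\Gamma_1}{\lambda}\Big)\hh=Z_m+\frac{a\,V_n}{b\sqrt\lambda}+o_\PP(1).
\]
Since $(2b-c)aa^\top/b^2=\Gamma_1+\Gamma_2$, it follows from (\ref{eq:clt}) that $\hh\to_d\mathcal N(0,\tS)$, where
\begin{equation}\label{eq:sandwich}
\tS=\Big(\Sigma_2+\frac{\Gamma_1}{\lambda}\Big)^{-1}\Big(\Sigma_2+\frac{\Gamma_1+\Gamma_2}{\lambda}\Big)\Big(\Sigma_2+\frac{\Gamma_1}{\lambda}\Big)^{-1}=\frac{\lambda}{1+\lambda}\,\Sigma_{SSL}.
\end{equation}
This is the claim for $\hb_{n,m}$, because $m/(m+n)\to\lambda/(1+\lambda)$. Step 1 also covers $\hb_m$, whose score equation is (\ref{eq:score}) without the second term. Thus $\sqrt m\,(\hb_m-\beta_0)=\Sigma_2^{-1}Z_m+o_\PP(1)$.
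\end{proof}

\begin{rem}\label{rem:laplace}
Avoiding second derivatives matters for the theorem as stated. Let $H=\tH$ be the Laplace distribution function, with log-concave density $e^{-|t|}/2$. Let $X$ and $\tX$ be uniform on $[0,1]^p$, and let $\beta_0=0$. All the assumptions of \citet{BC2026b} on the links and covariates hold, yet $H''(\beta_0^\top x)$ exists for no $x$. Theorem \ref{thm:normal} covers this case.
\end{rem}

\subsection{The statistical gain}

The gain formulas in Theorem 3 of \citet{BC2026b} follow by diagonalizing (\ref{eq:sandwich}). Put
\[
d=a^\top\Sigma_2^{-1}a,\qquad\kappa=\frac cb,\qquad\tau=\frac db,\qquad\gamma=\frac{\tau(\tau+\kappa\lambda)}{(\tau+\lambda)^2}.
\]
Let $e$ be a unit vector with $\Sigma_2^{-1/2}a=\sqrt d\,e$. For $x\ne0$, let $\theta_x$ be the angle between $\Sigma_2^{-1/2}x$ and $e$. If $a\neq0$, then $\cos^2\theta_x=(x^\top\Sigma_2^{-1}a)^2/(d\,x^\top\Sigma_2^{-1}x)$. If $a=0$, then $\gamma=0$ and the choice of $e$ plays no role. We write $\operatorname{AVar}$ for the variance of the normal limit at the scale $\sqrt m$.

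\begin{theorem}\label{thm:gain}
Under (B0)--(B4), for every $x\ne0$,
\[
G^{\mathrm{pred}}(x):=\sqrt{\frac{\operatorname{AVar}H(\hb_m^\top x)}{\operatorname{AVar}H(\hb_{n,m}^\top x)}}=\frac1{\sqrt{1-\gamma\cos^2\theta_x}}\ge1,
\]
and
\[
G^{\mathrm{par}}:=\sqrt{\frac{\det\Sigma_2^{-1}}{\det\tS}}=\frac{1+\tau/\lambda}{\sqrt{1+(2-\kappa)\tau/\lambda}}=\max_{x\ne0}G^{\mathrm{pred}}(x).
\]
\end{theorem}

\begin{proof}
We have $\Sigma_2^{-1/2}\Gamma_1\Sigma_2^{-1/2}=\tau ee^\top$ and $\Gamma_1+\Gamma_2=(2-\kappa)\Gamma_1$, with $0<\kappa\le1$. By (\ref{eq:sandwich}), the matrix $\Sigma_2^{1/2}\tS\Sigma_2^{1/2}$ is the identity on $e^\perp$ and multiplies $e$ by
\[
\frac{1+(2-\kappa)\tau/\lambda}{(1+\tau/\lambda)^2}=1-\gamma.
\]
So it equals $I-\gamma ee^\top$. Taking determinants gives $G^{\mathrm{par}}=(1-\gamma)^{-1/2}$. Taking quadratic forms gives $x^\top\tS\,x=(1-\gamma\cos^2\theta_x)\,x^\top\Sigma_2^{-1}x$. The delta method multiplies both variances by $H'(\beta_0^\top x)^2>0$, which yields $G^{\mathrm{pred}}(x)$. Its maximum is attained at $x=\Sigma_2^{1/2}e$.
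\end{proof}

\section{Conclusions and discussion}\label{sec:concl}

The proof separates the roles of the two kinds of data. The matched sample locates the estimator up to $O_\PP(m^{-1/2})$, and the unmatched sample enters the limit only through $V_n$ and the gradient of $Q_n$ near $\beta_0$. Inequality (\ref{eq:pearson}) relies on the unmatched responses being summarized by one frequency, and we make no claim about the continuous responses of \citet{BC2026a}.

\paragraph{The case of a much larger unmatched sample.} Neither Step 1 nor (\ref{eq:residual}) uses (B0), so the argument also covers $m/n\to0$. Assume this, together with (B1)--(B4) and $a\ne0$. Let $\eta$ be the scalar multiplying $\dot Q_n(\hb)$ in (\ref{eq:score}). Since $S_m(\hh)=O_\PP(1)$ and $\dot Q_n(\hb)=a+o_\PP(1)$, we have $\eta=O_\PP(1)$. The left side of (\ref{eq:residual}) is then $O_\PP(m/n)$. Thus (\ref{eq:residual}) and (\ref{eq:score}) become
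\[
a^\top\hh=o_\PP(1),\qquad\Sigma_2\hh=Z_m+\eta a+o_\PP(1).
\]
Eliminating $\eta$ gives $\hh=WZ_m+o_\PP(1)$ with $W=\Sigma_2^{-1}-\Sigma_2^{-1}aa^\top\Sigma_2^{-1}/d$. As $W\Sigma_2W=W$, we conclude that $\sqrt m\,(\hb_{n,m}-\beta_0)\to_d\mathcal N(0,W)$. The matrix $W$ is the limit of $\tS$ as $\lambda\to0$.

\appendix

\section{Proof of consistency}\label{app:consistency}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
The function $\mu$ in (\ref{eq:mean}) is continuous by dominated convergence. By the strong law and Lemma \ref{lem:monotone}, almost surely $\dot\ell_m\to\mu$ uniformly on bounded sets. Hence, almost surely and uniformly over $\norm u=r$,
\[
\ell_m(\beta_0+u)-\ell_m(\beta_0)\to\int_0^1u^\top\mu(\beta_0+tu)\,dt.
\]
For $t>0$, the difference $H(\beta_0^\top X+tu^\top X)-H(\beta_0^\top X)$ has the sign of $u^\top X$. The integrand is therefore negative, by (\ref{eq:mean}) and (B3). The limit is continuous in $u$, so its maximum over the sphere is negative. On the other hand, $\bY$ and $Q_n(\beta_0)$ both tend to $q$ almost surely, so $D_n/m\to0$ almost surely by (B0). Thus (\ref{eq:sphere}) holds eventually, and Lemma \ref{lem:local} applies.
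\end{proof}

\section{Proofs of convergence}\label{app:convergence}

\begin{proof}[Proof of Lemma \ref{lem:matched}]
The maps $T_m(h)=S_m(h)-Z_m$ are continuous and decreasing. By Lemma \ref{lem:monotone}, it suffices to show that $T_m(h)\to-\Sigma_2h$ in probability for each fixed $h$. Put $\beta_m=\beta_0+h/\sqrt m$, and take $F$ from Lemma \ref{lem:link} with $R>\norm{\beta_0}+\norm h$. By (\ref{eq:mean}) and the independence of the matched pairs,
\begin{gather*}
\E\, T_m(h)=-\E\Big[\sqrt m\,\big\{H(\beta_m^\top X)-H(\beta_0^\top X)\big\}\,w(\beta_m^\top X)\,X\Big]\to-\Sigma_2h,\\
\E\norm{T_m(h)-\E\, T_m(h)}^2\le\E\norm{s_{\beta_m}(X,Y)-s_{\beta_0}(X,Y)}^2\to0.
\end{gather*}
Both limits hold by dominated convergence. The first integrand tends to $H'(\beta_0^\top X)w(\beta_0^\top X)XX^\top h$, and by the mean value theorem its norm is at most $\norm hF(X)^2$. The second tends to $0$ and is at most $4F(X)^2$. So $T_m(h)\to-\Sigma_2h$ in mean square.
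\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unmatched}]
Let $\widetilde F$ be the envelope of Lemma \ref{lem:link} for $\tH$ and $\tX$, with $R=\norm{\beta_0}+K$. We have $\dot Q_n(\beta)=n^{-1}\sum_i\tH'(\beta^\top\tX_i)\tX_i$, so $\dot Q_n(\beta_0)\to a$ by the law of large numbers. With suprema over $\norm{\beta-\beta_0}\le K/\sqrt m$,
\[
\E\sup_\beta\norm{\dot Q_n(\beta)-\dot Q_n(\beta_0)}\le\E\Big[\sup_\beta\big|\tH'(\beta^\top\tX)-\tH'(\beta_0^\top\tX)\big|\,\norm{\tX}\Big]\to0,
\]
because $\tH'$ is continuous and the integrand is at most $2\widetilde F(\tX)$. Markov's inequality completes the proof.
\end{proof}

\end{document}
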